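# An accelerated interior-point algorithm for derivative-free optimization subject to bounds: affine-scaled criticality in $O(n^2+n^{4/3}\varepsilon^{-3/2})$ evaluations under a bounded Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for bound constrained minimization in $n$ variables that uses only exact function values at strictly feasible points. The objective is assumed to be bounded below, with a bounded and Lipschitz continuous Hessian near the initial level set. The algorithm needs none of these constants. After $O(n^2+n^{4/3}\varepsilon^{-3/2})$ evaluations, the truncated Coleman–Li scaled gradient has norm at most $\varepsilon$, and a scaled Hessian has no eigenvalue below $-O(n^{2/9}\varepsilon^{1/2})$. The best earlier bound of this type known to us has leading term $n^{3/2}\varepsilon^{-3/2}$. Every limit point satisfies the first-order and weak second-order necessary conditions, without convexity or nondegeneracy assumptions. If a limit point satisfies the second-order sufficient condition, the iterates converge to it R-superlinearly.

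*2020 Mathematics Subject Classification.* 90C56, 90C30, 90C60, 65K05.

*Keywords.* Derivative-free optimization, affine scaling, bound constraints, interpolation model, evaluation complexity.

## 1. Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\Omega=\{x: l\le x\le u\},\tag{1}$$

where $l<u$ and infinite bounds are allowed. The function $f$ is smooth and possibly nonconvex. Only its values can be computed, and we ask for them only in $\operatorname{int}(\Omega)$.

Coleman and Li [9] wrote the first-order conditions of (1) as $D(x)^{-1}\nabla f(x)=0$, with a diagonal matrix $D(x)$ built from the distances to the bounds. He, Wang and Zhu [16] combined this scaling with quadratic interpolation, cubic regularization and a line search filter. Their main result, Theorem 3.11, states that the scaled model gradients tend to zero. Besides smoothness and compactness, it assumes that the scaled model Hessians are positive semidefinite, that the regularization parameter diverges if the step sizes vanish, and that all limit points are nondegenerate. It does not bound the number of evaluations.

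Such bounds are known for other methods. With a Lipschitz gradient, Hough and Roberts [19] obtained the order $\varepsilon^{-2}$ using feasible points only. Brilli et al. [3] obtained $O(n^2\varepsilon^{-2})$, and Davar and Grapiglia [11] obtained $O(n\varepsilon^{-2})$. With a Lipschitz Hessian, derivative-free cubic regularization attains essentially $n^2\varepsilon^{-3/2}$ in the unconstrained case [6]. Doikov and Grapiglia [14] reduced the leading term to $n^{3/2}\varepsilon^{-3/2}$ by reusing Hessians as in [13]. Their result covers composite problems, hence (1), although their sample points need not be feasible and their curvature guarantee does not cover bounds. It is the best bound of order $\varepsilon^{-3/2}$ for (1) that we know.

Without constraints, acceleration gives more. Adil et al. [1], up to logarithms, and Chen et al. [8] need $O(n+n^{1/3}\varepsilon^{-3/2})$ gradients, which corresponds to $O(n^2+n^{4/3}\varepsilon^{-3/2})$ function values. Constraints obstruct acceleration. Hamaguchi, Marumo and Takeda [15] proved that, over polytopes in high dimension, deterministic first-order methods cannot improve on $\varepsilon^{-2}$ for the residual $\operatorname{dist}(0,\nabla f(x)+N_\Omega(x))$, where $N_\Omega$ is the normal cone.

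Among methods that use derivatives, Xie and Wright [23] obtain accelerated rates for (1), but allow violations of size $\varepsilon^{3/4}$ near the bounds. Pei et al. [22] prove an $O(\varepsilon^{-3/2})$ iteration bound for an affine scaling method, assuming that the iterates stay in a compact subset of $\operatorname{int}(\Omega)$. A reduction of inequality constrained problems to unconstrained methods is given in [24].

We show that, in the Coleman–Li measure, the unconstrained order of evaluations is attainable for (1). Suppose that $f$ is bounded below and has a bounded Lipschitz Hessian near the initial level set. Theorem 3.7 and Corollary 3.8 then strengthen the main theorem of [16], by means of a new algorithm, in three ways.

- The assumptions on semidefiniteness, regularization and nondegeneracy are removed.
- The limit points satisfy the weak second-order necessary condition.
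- First-order accuracy $\varepsilon$, together with scaled curvature at least $-O(n^{2/9}\varepsilon^{1/2})$, is reached in $O(n^2+n^{4/3}\varepsilon^{-3/2})$ strictly feasible evaluations.

The inner recursion adapts the online-to-nonconvex conversion of Cutkosky et al. [10], with the extrapolated predictions of [20] and the reused Hessians of [8]. A constrained conversion for nonsmooth stochastic problems appears in [4]. The recursion alone gives an inequality that pairs the gradient at one point with the distances to the bounds at another. Our main step, Lemmas 3.3 and 3.4, turns this into affine-scaled criticality at a single interior point, with no loss in $n$ or $\varepsilon$.

The comparison has limits. The bound of [14] holds for the normal cone residual, which is stronger than our measure, and needs no bound on the Hessian. We do not improve it in that setting. The first-order bound $O(n\varepsilon^{-2})$ is smaller than ours when $n\gg\varepsilon^{-3/2}$, and smaller powers of $1/\varepsilon$ are possible in small fixed dimension [18]. Finally, we count exact evaluations of $f$, not arithmetic operations.

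Section 2 develops the algorithm. Global convergence and complexity are proved in Section 3, and the local rate in Section 4. Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,r)$ is a closed ball, and $e_i$ is a coordinate vector.

## 2. Development of the algorithm

Fix $x_0\in\operatorname{int}(\Omega)$ and a radius $0<\Delta_0\le\min\{1,\min_i(u_i-l_i)\}$. Define

$$\mathcal L(x_0)=\{x\in\Omega: f(x)\le f(x_0)\},\qquad \mathcal N=\{x\in\Omega:\operatorname{dist}(x,\mathcal L(x_0))\le\Delta_0\}.$$

**Assumption 2.1.** *We have $f\ge f_{\rm low}$ on $\Omega$, and $f$ is twice continuously differentiable on an open set containing $\mathcal N$. For all $x,y\in\mathcal N$,*

$$\|\nabla^2f(x)\|\le\kappa_h,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|.$$

This assumption is in force from now on, and we write $\kappa=\max\{1,2L,\kappa_h\}$. It holds if $\mathcal L(x_0)$ is compact and the Hessian is Lipschitz continuous on a neighborhood of $\mathcal N$, which is the smoothness setting of [16].

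### 2.1. Affine-scaling technique

For $x\in\Omega$ and $G\in\mathbb R^n$, the distance to the bound toward which $-G_i$ points is

$$a_i(x,G)=\begin{cases}x_i-l_i,& G_i\ge0,\\ u_i-x_i,& G_i<0.\end{cases}$$

The Coleman–Li matrix $D(x)^{-1}$ is diagonal. Its $i$th entry is $a_i(x,\nabla f(x))^{1/2}$ if this is finite, and $1$ otherwise. Put $h(x)=D(x)^{-1}\nabla f(x)$. We control both a truncated form of $\|h\|$ and the usual criticality measure for convex constraints [7]:

$$\eta(x,G)=\Big(\sum_i\min\{a_i(x,G),1\}\,G_i^2\Big)^{1/2},\qquad \chi(x,G)=\max\{-G^Td:\ x+d\in\Omega,\ \|d\|\le1\}.$$

Let $\pi(x,G)=\max\{\eta(x,G),\chi(x,G)\}$.

To measure curvature we scale by the nearer bound. For symmetric $H$, set

$$S(x)=\operatorname{diag}\big(\min\{x_i-l_i,\,u_i-x_i,\,1\}^{1/2}\big),\qquad \hat M(x,G,H)=S(x)HS(x)+\operatorname{diag}(|G_i|).$$

This is a variant of the scaled Hessian of [9]. Its least eigenvalue is denoted by $\lambda(x,G,H)$. The arguments $G$ and $H$ are omitted when they equal $\nabla f(x)$ and $\nabla^2f(x)$.

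**Lemma 2.1.** *The following statements hold.*

*(a) $|\pi(x,G)-\pi(x,G')|\le\|G-G'\|$, and $\|\hat M(x,G,H)-\hat M(x,G',H')\|\le\|G-G'\|+\|H-H'\|$.*

*(b) $\|h(x)\|\le\max\{1,\|D(x)^{-1}\|\}\,\pi(x)$.*

*(c) With $\Gamma(x,G)=\sum_i|G_i|\min\{a_i(x,G),1\}$, we have $\pi(x,G)\le\max\{\Gamma(x,G),(\|G\|\,\Gamma(x,G))^{1/2}\}$.*

*(d) Suppose that $x_j\to x_*$ in $\mathcal N$, $\pi(x_j)\to0$ and $\liminf\lambda(x_j)\ge0$. Then $x_*$ is first-order critical and $\lambda(x_*)\ge0$. In particular, $x_*$ satisfies the weak second-order necessary condition: $\nabla^2f(x_*)$ is positive semidefinite on the variables that are not at a bound.*

*Proof.* (a) The map $G_i\mapsto\min\{a_i,1\}^{1/2}G_i$ is linear on each half-line, with slope in $[0,1]$. The function $\chi(x,\cdot)$ is a maximum of linear functions of norm at most one. Also $\|S(x)\|\le1$.

(b) Compare the components of $h$ with the terms of $\eta$.

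(c) If $x+d\in\Omega$ and $\|d\|\le1$, then $-G_id_i\le|G_i|\min\{a_i,1\}$. Thus $\chi\le\Gamma$. Clearly $\eta^2\le\|G\|\Gamma$.

(d) Since $\eta(x_j)\to0$, a positive $\partial_if(x_*)$ forces $[x_*]_i=l_i$, and a negative one forces $[x_*]_i=u_i$. By continuity, $\hat M(x_*)$ is positive semidefinite. On the free variables the gradient vanishes and $S(x_*)$ is nonsingular, which gives the last claim. □

### 2.2. Derivative-free model

For $x\in\operatorname{int}(\Omega)$, put $b_i(x)=e_i$ if $x_i-l_i\le u_i-x_i$, and $b_i(x)=-e_i$ otherwise. Given an accuracy $0<\zeta\le\Delta_0/8$, let $\Delta=\zeta/n$. Define $g(x;\zeta)$ and $H(x;\zeta)$ by

$$b_i^Tg=\frac{f(x+\Delta b_i)-f(x)}{\Delta},\qquad b_i^THb_j=\frac{f(x+\Delta b_i+\Delta b_j)-f(x+\Delta b_i)-f(x+\Delta b_j)+f(x)}{\Delta^2}.$$

These are the gradient of a linear interpolant and the Hessian of a quadratic interpolant. The vector $g$ costs $n+1$ evaluations, and the pair $(g,H)$ costs $(n+1)(n+2)/2\le3n^2$. Each coordinate moves away from its nearer bound by at most $2\Delta<(u_i-l_i)/2$, so all sample points are strictly feasible.

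**Lemma 2.2.** *If $\Omega\cap B(x,2\zeta)\subset\mathcal N$, then*

$$\|g(x;\zeta)-\nabla f(x)\|\le\tfrac12\kappa_h\zeta,\qquad\|H(x;\zeta)-\nabla^2f(x)\|\le L\zeta.\tag{2}$$

*Proof.* Each component of $g$ has error at most $\kappa_h\Delta/2$. The number $b_i^THb_j$ is the mean of $b_i^T\nabla^2f(x+s\Delta b_i+t\Delta b_j)b_j$ over $(s,t)\in[0,1]^2$, so its error is at most $L\Delta$. Now bound the spectral norm by the Frobenius norm. □

### 2.3. Accelerated sweep

Let $T=\lceil n^{1/3}\rceil$. A *sweep* takes a center $c\in\operatorname{int}(\Omega)$, a radius $r$, a parameter $\sigma\ge1$ and a symmetric matrix $H$. It uses the notation

$$\tau=\sigma r^3,\qquad\mu=2\sigma Tr,\qquad g(\cdot)=g(\cdot\,;r^2),\qquad K(x)=\{d:\ x+3d\in\Omega,\ \|d\|\le r\}.$$

**S1.** Set $y_0=c$ and $d_0=\xi_0=0$. For $t=1,\dots,T$, put $w_t=y_{t-1}+d_{t-1}/T$ and

$$\varphi_t(d)=\Big[\tfrac12\big(g(y_{t-1})+g(w_t)\big)+\xi_{t-1}\Big]^Td+\tfrac12(d-d_{t-1})^T\Big(\frac{H}{2T}+\mu I\Big)(d-d_{t-1}).$$

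Find $d_t\in K(c)$ such that

$$\nabla\varphi_t(d_t)^T(d_t-d)\le\tau/4\quad\text{for all }d\in K(c).\tag{3}$$

Then set

$$y_t=y_{t-1}+d_t/T,\qquad\xi_t=\tfrac12\big[g(y_t)-g(w_t)-H(y_t-w_t)\big].$$

**S2.** With $\beta_0=\beta_T=1/(2T)$ and $\beta_j=1/T$ for $0<j<T$, form

$$\bar y=\sum_{j=0}^T\beta_jy_j,\qquad\bar g=\sum_{j=0}^T\beta_jg(y_j).$$

Let $s$ be the projection of $-\bar g/\sigma$ onto $K(\bar y)$.

**S3.** Let $c^+$ be a point of least function value among

$$2y_j-y_i\quad(0\le i\le j\le T)\qquad\text{and}\qquad\bar y+s.\tag{4}$$

The sweep is *successful* if $f(c^+)\le f(c)-\tau$.

**S4.** Write $a_i=a_i(\bar y,\bar g)$, and define $z$ by

$$z_i=\begin{cases}\bar y_i-\operatorname{sign}(\bar g_i)\,a_i\Big(1-\dfrac{\sigma r}{|\bar g_i|}\Big),&\text{if } a_i<4r\text{ and }|\bar g_i|>\sigma r,\\[2mm] \bar y_i,&\text{otherwise.}\end{cases}\tag{5}$$

If $\|z-\bar y\|>r$, reset $z=\bar y$.

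Condition (3) asks only for approximate stationarity of a known quadratic on a compact convex set. The projected gradient method achieves it in finitely many steps, without evaluating $f$. Since $T\le n$, a sweep costs at most

$$(2T+1)(n+1)+T(T+1)/2+1\le8nT\tag{6}$$

evaluations.

### 2.4. Acceptance tests and curvature step

To *test a point $z$ at tolerance $\delta$*, compute $G_z=g(z;\zeta)$ and $H_z=H(z;\zeta)$ with $\zeta=\delta^2/(100\sigma)$, and check

$$\pi(z,G_z)\le\delta,\tag{7}$$

$$\lambda(z,G_z,H_z)\ge-4T^{2/3}\sqrt{\sigma\delta}.\tag{8}$$

If (8) fails after a sweep of radius $r$, let $q$ be a unit eigenvector for the least eigenvalue of $\hat M(z,G_z,H_z)$. Put $\alpha=T^{2/3}r$ and

$$z_\pm=z\pm\alpha S(z)q+\frac{\alpha^2}{2}\sum_iq_i^2\,b_i(z).\tag{9}$$

The quadratic term bends the step away from the nearer bounds, much as a squared-variable substitution does [12].

### 2.5. Algorithm

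**Initialization step.** Set $\varepsilon_0=\Delta_0^2T^{-4/3}/64$, $\sigma=1$, $c=x_0$ and $k=0$.

**Step 1 (Newton trial).** Compute $G_k=g(x_k;\varepsilon_k^3)$ and $H_k=H(x_k;\varepsilon_k^3)$. In the set $P_k=\{s: x_k+s\in\Omega,\ \|s\|\le\varepsilon_k^{1/2}\}$, find $s_k$ with

$$(G_k+H_ks_k)^T(s_k-s')\le\varepsilon_k^6\quad\text{for all }s'\in P_k.\tag{10}$$

Test $z=x_k+(1-\varepsilon_k^3)s_k$ at tolerance $\varepsilon_k^{5/4}$. If (7) and (8) hold, set $x_{k+1}=z$ and $\varepsilon_{k+1}=\varepsilon_k^{5/4}$, increase $k$ by one, and repeat Step 1.

**Step 2.** Set $\delta=\varepsilon_k/2$.

**Step 3 (sweeps).** Set $r=\sqrt{\delta/(100\sigma)}$ and $H=H(c;r^2)$. Perform sweeps with this $H$, replacing $c$ by $c^+$ after each successful one. After $T^2$ successful sweeps, restart Step 3. At the first unsuccessful sweep, go to Step 4 with its point $z$.

**Step 4 (acceptance).** Test $z$ at tolerance $\delta$. If (7) and (8) hold, set $x_{k+1}=z$ and $\varepsilon_{k+1}=\delta$, increase $k$ by one, and go to Step 1.

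**Step 5 (curvature).** If (8) fails, compute $f(z_+)$ and $f(z_-)$. If the smaller value is at most $f(c)-T^2\sigma r^3$, replace $c$ by the corresponding point and go to Step 3.

**Step 6.** Double $\sigma$ and go to Step 3.

**Remark 2.3.** The values $f(c)$ never increase, so every center lies in $\mathcal L(x_0)$. The values $f(x_k)$ need not be monotone. Since $\varepsilon_0\le1/64$, we always have $\varepsilon_{k+1}\le\varepsilon_k/2$.

## 3. Global convergence analysis

We first locate the points at which $f$ is evaluated. Note that $\sigma\ge1$ and $\delta\le\varepsilon_0/2$ give

$$r\le\alpha\le\Delta_0/100\le1/100.\tag{11}$$

**Lemma 3.1.** *In a sweep, $y_t-c$, $w_t-c$ and $y_j-y_i$ $(i\le j)$ belong to $K(c)$, and $c^+,z\in B(c,2r)$. Every point at which the algorithm evaluates $f$ is strictly feasible and lies within $\Delta_0$ of a center. Every iterate $x_k$ lies within $\Delta_0/2$ of a center.*

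*Proof.* The set $K(c)$ is convex and contains $0$. Each of the three vectors is $1/T$ times a sum of at most $T$ elements of $K(c)$, so it belongs to $K(c)$. Hence $2y_j-y_i\in c+2K(c)$, and this set lies in $\operatorname{int}(\Omega)\cap B(c,2r)$. The same reasoning at $\bar y\in c+K(c)$ applies to $\bar y+s$. Formula (5) multiplies certain distances to the bounds by factors in $(0,1)$, so $z$ is interior. The safeguard in S4 gives $z\in B(c,2r)$.

Consider $z_\pm$. If $m<\infty$ is the distance from $z_i$ to its nearer bound, then after the step (9) this distance is at least

$$m-\sqrt m\,\alpha|q_i|+\tfrac12\alpha^2q_i^2\ge m/2>0.$$

The other bound is not reached, because $\|z_\pm-z\|\le2\alpha<\Delta_0/2$. All these points lie within $2r+2\alpha\le\Delta_0/25$ of $c$.

A Newton trial point is a convex combination of $x_k$, with positive weight, and a feasible point. It is therefore interior. By induction, the iterates and Newton trial points lie within

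$$\Delta_0/50+\sum_j\varepsilon_j^{1/2}\le\Delta_0/50+3.5\,\varepsilon_0^{1/2}<\Delta_0/2$$

of a center. Finally, every accuracy $\zeta$ in use is at most $\varepsilon_0$, so sampling adds at most $2\varepsilon_0\le\Delta_0/32$. □

The sets $\Omega\cap B(c,\Delta_0)$ are convex and contained in $\mathcal N$. Thus (2) and the Taylor estimates used below are valid.

In the next three lemmas we consider one sweep with $\sigma\ge\kappa$. Then $L\le\sigma/2$, $\kappa_h\le\sigma$, and every model gradient has error at most $\sigma r^2/2$. The matrix $H$ was computed at a center from which at most $T^2-1$ moves of length at most $2r$ have been made. Therefore

$$\|\nabla^2f(x)-H\|\le L\big(r^2+(2T^2-1)r\big)\le\sigma T^2r\quad\text{for }x\in\Omega\cap B(c,r).\tag{12}$$

The first lemma is a regret estimate in the spirit of [8, 20]. The correction $\xi_{t-1}$ is handled as in the forward-reflected-backward method [21].

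**Lemma 3.2.** *Let $\sigma\ge\kappa$. Then $f(y_j)\le f(c)+2\tau$ for $0\le j\le T$, and*

$$-\bar g^Td\le f(c)-f(y_T)+3\tau\quad\text{for all }d\in K(c).\tag{13}$$

*Proof.* Put $\omega_t=d_t-d_{t-1}$ and $\gamma_t=\frac12(g(y_{t-1})+g(y_t))$. Since $y_t-w_t=\omega_t/T$, the definitions give

$$\nabla\varphi_t(d_t)=\gamma_t-\xi_t+\xi_{t-1}+\mu\omega_t.$$

By (12) and (2), $\|\xi_t\|\le\frac\mu4\|\omega_t\|+\frac12\sigma r^2$. Hence

$$\frac{\|\xi_t\|^2}{\mu}\le\frac\mu8\|\omega_t\|^2+\frac{\tau}{4T}.\tag{14}$$

For $d\in K(c)$, condition (3) can be written as

$$\begin{aligned}\gamma_t^T(d_t-d)\le{}&\frac\tau4+\xi_t^T(d_t-d)-\xi_{t-1}^T(d_{t-1}-d)-\xi_{t-1}^T\omega_t\\&+\frac\mu2\big(\|d_{t-1}-d\|^2-\|d_t-d\|^2-\|\omega_t\|^2\big).\end{aligned}$$

Sum this over $t\le j$, and use

$$-\xi_{t-1}^T\omega_t\le\frac{\|\xi_{t-1}\|^2}{\mu}+\frac\mu4\|\omega_t\|^2,\qquad\xi_j^T(d_j-d)\le\frac{\|\xi_j\|^2}{2\mu}+\frac\mu2\|d_j-d\|^2.$$

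Since $d_0=\xi_0=0$, we obtain from (14)

$$\sum_{t\le j}\gamma_t^T(d_t-d)\le\frac{j\tau}4+\frac\mu2\|d\|^2+\sum_{t\le j}\Big(\frac{\|\xi_t\|^2}\mu-\frac\mu4\|\omega_t\|^2\Big)\le\frac\mu2\|d\|^2+\frac{T\tau}2.$$

The trapezoidal rule for $f(y_t)-f(y_{t-1})$ has error at most $L\|y_t-y_{t-1}\|^3/12$. Including the error of the model gradients,

$$f(y_t)-f(y_{t-1})\le\frac1T\gamma_t^Td_t+\frac{\tau}{2T}+\frac{\tau}{24T}.$$

The last two displays yield

$$f(y_j)-f(c)\le\frac1T\sum_{t\le j}\gamma_t^Td+\sigma r\|d\|^2+2\tau.$$

Taking $d=0$ proves the first claim. Taking $j=T$ proves (13), because $\frac1T\sum_{t\le T}\gamma_t=\bar g$ and $\|d\|\le r$. □

Averaging may increase a nonconvex function. The reflected points in (4) limit this increase. Reflections were used in [5] to exploit negative curvature without constraints. Here they are feasible because all directions come from the same set $K(c)$.

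**Lemma 3.3.** *If $\sigma\ge\kappa$ and the sweep is unsuccessful, then*

$$\|\bar g-\nabla f(\bar y)\|\le\sigma r^2,\qquad f(\bar y)\le f(c)+4\tau,\tag{15}$$

*and, with $a_i=a_i(\bar y,\bar g)$,*

$$\sum_i|\bar g_i|\min\Big\{\frac{a_i}3,\frac{|\bar g_i|}\sigma\Big\}\le12\tau.\tag{16}$$

*Proof.* Let $W=\nabla^2f(\bar y)$. By Lemma 3.1, $\|y_j-\bar y\|\le r$ for all $j$. Expand $\nabla f(y_j)$ about $\bar y$ and average with the weights $\beta_j$. The linear terms cancel, so

$$\|\bar g-\nabla f(\bar y)\|\le Lr^2/2+\sigma r^2/2\le\sigma r^2.$$

All points in (4), including the $y_i$ themselves, have values above $f(c)-\tau$. For $i<j$ and $d=y_j-y_i$, Taylor's theorem at $y_j$ and Lemma 3.2 give

$$d^TWd\ge f(2y_j-y_i)-2f(y_j)+f(y_i)-\tfrac43Lr^3\ge-7\tau.$$

Consequently,

$$V:=\sum_j\beta_j(y_j-\bar y)^TW(y_j-\bar y)=\frac12\sum_{i,j}\beta_i\beta_j(y_j-y_i)^TW(y_j-y_i)\ge-\frac72\tau.$$

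Expanding $f(y_j)$ about $\bar y$ and averaging, we find

$$f(\bar y)\le\sum_j\beta_jf(y_j)-\frac V2+\frac{Lr^3}6\le f(c)+4\tau.$$

This proves (15).

Since $0\in K(\bar y)$, the projection $s$ satisfies $\sigma\|s\|^2\le-\bar g^Ts$. Therefore

$$f(c)-\tau<f(\bar y+s)\le f(\bar y)+\bar g^Ts+\tau+\frac\sigma2\|s\|^2\le f(c)+5\tau+\frac12\bar g^Ts.$$

Thus $-\bar g^Ts\le12\tau$, and $\|s\|^2\le12r^3<r^2$ by (11). The ball constraint is inactive, so $s$ is the projection of $-\bar g/\sigma$ onto the box $\{d:\bar y+3d\in\Omega\}$. Its components are $s_i=-\operatorname{sign}(\bar g_i)\min\{a_i/3,|\bar g_i|/\sigma\}$, and (16) follows. □

The next lemma shows that an unsuccessful sweep produces an almost critical point.

**Lemma 3.4.** *If $\sigma\ge\kappa$ and the sweep is unsuccessful, then*

$$\pi(z)\le58\sigma r^2,\qquad f(z)\le f(c)+16\tau.$$

*Proof.* Since $f(y_T)>f(c)-\tau$, inequality (13) becomes

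$$-\bar g^Td\le4\tau\quad\text{for all }d\in K(c).\tag{17}$$

Let $F=\{i:a_i\ge4r\}$. For $i\notin F$ we have $\min\{a_i/3,|\bar g_i|/\sigma\}\ge\frac{a_i}{4}\min\{1,|\bar g_i|/(\sigma r)\}$. Hence (16) implies

$$\sum_{i\notin F}a_i|\bar g_i|\min\{|\bar g_i|,\sigma r\}\le48\sigma^2r^4.\tag{18}$$

A coordinate changed by (5) has $i\notin F$ and $|\bar g_i|>\sigma r$, and it moves by less than $a_i$. Its term in (18) is at least $a_i\sigma^2r^2$. It follows that

$$\|z-\bar y\|\le48r^2\le r,\tag{19}$$

so the safeguard in S4 is not applied. Moreover, $\bar g^T(z-\bar y)\le0$.

*Estimate of $\eta$.* For $i\notin F$, formula (5) makes $a_i(z,\bar g)\bar g_i^2$ equal to the $i$th term of (18). For $i\in F$, the bound toward which $-\bar g_i$ points is at distance at least $3r$ from $c_i$. Let $\bar g_F$ be $\bar g$ with the components outside $F$ set to zero. If $\bar g_F\ne0$, then $-r\bar g_F/\|\bar g_F\|\in K(c)$, and (17) gives $\|\bar g_F\|\le4\sigma r^2$. Thus

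$$\eta(z,\bar g)^2\le(48+16)\sigma^2r^4,\qquad\text{that is,}\qquad\eta(z,\bar g)\le8\sigma r^2.$$

*Estimate of $\chi$.* Let $z+d\in\Omega$ and $\|d\|\le1$. Then $\|z+d-c\|\le2$, so $\frac r2(z+d-c)\in K(c)$. By (17),

$$-\bar g^Td\le8\sigma r^2+\bar g^T(z-c)\le8\sigma r^2+\bar g^T(\bar y-c).$$

Expanding $f(c)$ about $\bar y$ and using (15) and (11), we get

$$\bar g^T(\bar y-c)\le f(\bar y)-f(c)+\tfrac12\sigma r^2+\tau\le5\tau+\tfrac12\sigma r^2\le\sigma r^2.$$

Hence $\chi(z,\bar g)\le9\sigma r^2$.

By (15) and (19), $\|\nabla f(z)-\bar g\|\le49\sigma r^2$. Lemma 2.1(a) now gives $\pi(z)\le58\sigma r^2$. Finally, by (15), (19) and (11),

$$f(z)\le f(\bar y)+\bar g^T(z-\bar y)+48\sigma r^4+\frac\sigma2(48r^2)^2\le f(c)+4\tau+1200\sigma r^4\le f(c)+16\tau.\qquad\square$$

**Lemma 3.5.** *Step 6 is never reached with $\sigma\ge\kappa$. Hence $\sigma\le2\kappa$ throughout, and $\sigma$ is doubled at most $\log_2(2\kappa)$ times.*

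*Proof.* Suppose that Step 4 is reached with $\sigma\ge\kappa$. Here $\delta=100\sigma r^2$, and the test uses the accuracy $\zeta=\delta r^2\le r^2$. By Lemmas 3.4 and 2.1(a), $\pi(z,G_z)\le59\sigma r^2\le\delta$, so (7) holds. If (8) also holds, $z$ is accepted.

Suppose that (8) fails. Its right-hand side equals $-40\sigma\alpha$. By (2) and Lemma 2.1(a),

$$q^T\hat M(z)q\le-40\sigma\alpha+\sigma r^2\le-39\sigma\alpha.$$

Write (9) as $z_\pm=z\pm p+p'$, where $p=\alpha S(z)q$. Then

$$\|p'\|\le\frac{\alpha^2}2,\qquad\nabla f(z)^Tp'\le\frac{\alpha^2}2\sum_i|\partial_if(z)|\,q_i^2.$$

Average the second-order expansions of $f(z_+)$ and $f(z_-)$ about $z$. The terms that are odd in $p$ cancel, and so

$$\frac{f(z_+)+f(z_-)}2\le f(z)+\frac{\alpha^2}2q^T\hat M(z)q+\frac{\sigma\alpha^4}8+\frac L6(2\alpha)^3\le f(z)-18\sigma\alpha^3.$$

Since $\sigma\alpha^3=T^2\tau$ and $f(z)\le f(c)+16\tau$, the right-hand side is at most $f(c)-T^2\tau$. Thus Step 5 changes the center and returns to Step 3. □

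**Lemma 3.6.** *Every iterate with $k\ge1$ and $\varepsilon_k\le1/\kappa$ satisfies*

$$\pi(x_k)\le2\varepsilon_k,\qquad\lambda(x_k)\ge-10\,n^{2/9}\sqrt{\kappa\varepsilon_k}.$$

*Proof.* The point $x_k$ passed (7) and (8) at tolerance $\varepsilon_k$, with an accuracy $\zeta\le\varepsilon_k^2$. By (2) and Lemma 2.1(a), the model errors in $\pi$ and $\lambda$ are at most $\kappa\varepsilon_k^2\le\varepsilon_k\le\sqrt{\kappa\varepsilon_k}$. Since $T\le2n^{1/3}$ and $\sigma\le2\kappa$, we also have $4T^{2/3}\sqrt{\sigma\varepsilon_k}\le9n^{2/9}\sqrt{\kappa\varepsilon_k}$. □

We can now state the main result.

**Theorem 3.7.** *Suppose that Assumption 2.1 holds. Then the algorithm generates an infinite sequence $\{x_k\}$ and evaluates $f$ only in $\operatorname{int}(\Omega)$. Moreover, the following statements hold.*

*(a) We have $\lim_{k\to\infty}\pi(x_k)=0$ and $\liminf_{k\to\infty}\lambda(x_k)\ge0$. Every limit point satisfies the first-order and weak second-order necessary conditions for (1).*

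*(b) Let $0<\varepsilon\le\min\{\varepsilon_0,1/\kappa\}$. After at most*

$$10^6\Big(1+\sqrt\kappa\,\big(f(x_0)-f_{\rm low}\big)\Big)\,n^{4/3}\varepsilon^{-3/2}+72\,n^2\log_2(2\kappa)\tag{20}$$

*evaluations, the algorithm has produced an iterate such that it and all later iterates satisfy*

$$\pi(x_k)\le\varepsilon,\qquad\lambda(x_k)\ge-10\,n^{2/9}\sqrt{\kappa\varepsilon}.\tag{21}$$

*(c) If also $\|D(x)^{-1}\|\le\kappa_D$ on $\mathcal N$ for some $\kappa_D\ge1$, then $\|h(x_k)\|\le\kappa_D\pi(x_k)$, and hence $\lim_{k\to\infty}\|h(x_k)\|=0$. Such a $\kappa_D$ exists whenever $\mathcal L(x_0)$ is bounded.*

*Proof.* Strict feasibility is part of Lemma 3.1. Call a *cycle* one execution of Step 3, together with any of Steps 4–6 that follow it. By (6) and $T^3\le8n$, a cycle costs at most

$$3n^2+8nT^3+3n^2+2\le72n^2$$

evaluations. An execution of Step 1 costs at most $6n^2$. Each cycle ends in one of three ways:

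1. the value $f(c)$ has decreased by at least $T^2\sigma r^3$, through $T^2$ successful sweeps or through Step 5;
2. $\sigma$ is doubled;
3. a new iterate is accepted.

Fix $\varepsilon$ as in (b), and consider the iterations with $\varepsilon_k>\varepsilon/2$. In their cycles $\delta>\varepsilon/4$, so Lemma 3.5 gives

$$T^2\sigma r^3=\frac{T^2\delta^{3/2}}{1000\sqrt\sigma}\ge\frac{n^{2/3}\varepsilon^{3/2}}{12000\sqrt\kappa}.$$

The values $f(c)$ are nonincreasing and bounded below. Hence these iterations contain at most

$$12000\sqrt\kappa\,\big(f(x_0)-f_{\rm low}\big)\,n^{-2/3}\varepsilon^{-3/2}$$

cycles of the first kind. By Lemma 3.5 they contain at most $\log_2(2\kappa)$ cycles of the second kind. In particular, each of these iterations terminates. Since $\varepsilon$ can be arbitrarily small, the sequence $\{x_k\}$ is infinite.

Because $\varepsilon_{k+1}\le\varepsilon_k/2$ and $\varepsilon_0^{3/2}\le T^{-2}$, the number of iterations with $\varepsilon_k>\varepsilon/2$ is at most

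$$\log_2(4\varepsilon_0/\varepsilon)\le2(\varepsilon_0/\varepsilon)^{3/2}\le2n^{-2/3}\varepsilon^{-3/2}.$$

Each contains one execution of Step 1 and at most one cycle of the third kind. Adding the costs gives (20).

The last of these iterations produces the first iterate with $\varepsilon_k\le\varepsilon/2$. By Lemma 3.6, this iterate and all later ones satisfy (21). This proves (b). Letting $\varepsilon\to0$ and applying Lemma 2.1(d) proves (a). Part (c) follows from Lemma 2.1(b). □

**Corollary 3.8.** *Under Assumption 2.1, for every $\varepsilon\in(0,1]$ the conditions (21) are reached within*

$$O\big(n^2+n^{4/3}\varepsilon^{-3/2}\big)$$

*evaluations. The constant depends only on $L$, $\kappa_h$, $f(x_0)-f_{\rm low}$ and $\Delta_0$. Under the hypothesis of Theorem 3.7(c), the same bound holds for reaching $\|h(x_k)\|\le\varepsilon$, with a constant that also depends on $\kappa_D$.*

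*Proof.* Apply Theorem 3.7(b) with the tolerance $\min\{\varepsilon,\varepsilon_0,1/\kappa\}$, and note that $n^{4/3}\varepsilon_0^{-3/2}\le2048\,n^2/\Delta_0^3$. For the last claim, replace $\varepsilon$ by $\varepsilon/\kappa_D$. □

## 4. Properties of the local convergence

We now show that the worst-case guarantee is compatible with fast local convergence. Such convergence without strict complementarity is known for Newton methods with exact derivatives [2, 17], and our argument is of the same kind. In this section $C$ denotes constants that may depend on the problem and on $n$, but not on $k$.

**Assumption 4.1.** *The sequence $\{x_k\}$ has a limit point $x_*$ such that $d^T\nabla^2f(x_*)d>0$ for every nonzero $d$ in the tangent cone of $\Omega$ at $x_*$ with $\nabla f(x_*)^Td=0$.*

This is weaker than the hypotheses of [16, Theorem 4.1]. There, $D(x_*)^{-1}\nabla^2f(x_*)D(x_*)^{-1}$ is positive definite and $x_*$ is nondegenerate, which together force $x_*$ to be an interior point. Assumption 4.1 allows active bounds, including degenerate ones. By Lemma 3.1, all points of $\Omega$ near $x_*$ belong to $\mathcal N$.

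**Lemma 4.1.** *Under Assumptions 2.1 and 4.1, there is $\kappa_c>0$ such that, for all $x\in\Omega$ near $x_*$,*

$$\nabla f(x)^T(x-x_*)\ge\kappa_c\|x-x_*\|^2,\qquad\|x-x_*\|\le C\pi(x)^{2/3}.\tag{22}$$

*Proof.* If the first claim fails, there are feasible points $x_*+t_jd_j$ with $t_j\downarrow0$, $\|d_j\|=1$ and $d_j\to d$, such that

$$\nabla f(x_*)^Td_j/t_j+d_j^T\nabla^2f(x_*)d_j\le o(1).$$

The first term is nonnegative by Theorem 3.7(a), so it is bounded. Thus $\nabla f(x_*)^Td=0$ and $d^T\nabla^2f(x_*)d\le0$, which contradicts Assumption 4.1.

Now let $w=x-x_*$ with $\|w\|\le1$, and let $G=\nabla f(x)$. If $G_iw_i>0$, then $|w_i|\le\min\{a_i(x,G),1\}$. By the Cauchy–Schwarz inequality,

$$\kappa_c\|w\|^2\le\sum_i|G_i|\min\{a_i(x,G),1\}^{1/2}|w_i|^{1/2}\le n^{1/4}\pi(x)\|w\|^{1/2}.$$

This gives the second claim. □

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, we have $x_k\to x_*$. For all large $k$ the Newton trial is accepted, and*

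$$\varepsilon_{k+1}=\varepsilon_k^{5/4},\qquad\|x_k-x_*\|\le C\varepsilon_k^{2/3},\qquad\|x_{k+1}-x_*\|\le C\big(\|x_k-x_*\|^2+\varepsilon_k^3\big).$$

*Proof.* Take a large $k$ for which $x_k$ lies in the neighborhood of Lemma 4.1. Write $\varepsilon=\varepsilon_k$ and $\rho=\|x_k-x_*\|$. By (22) and Lemma 3.6, $\rho\le C\varepsilon^{2/3}$, so $x_*-x_k\in P_k$. Put

$$\hat x=x_k+s_k,\qquad\hat G=G_k+H_ks_k,\qquad w=\hat x-x_*.$$

Then $\|w\|\le2\varepsilon^{1/2}$. By (2) and Taylor's theorem,

$$\|\hat G-\nabla f(\hat x)\|\le C(\|s_k\|^2+\varepsilon^3)\le C(\rho^2+\|w\|^2+\varepsilon^3).\tag{23}$$

Using (10) with $s'=x_*-x_k$, and (22) at $\hat x$, we obtain

$$\kappa_c\|w\|^2\le\varepsilon^6+C(\rho^2+\|w\|^2+\varepsilon^3)\|w\|.$$

For large $k$ the cubic term can be absorbed into the left-hand side. Hence $\|w\|\le C(\rho^2+\varepsilon^3)$, and in particular $\|s_k\|\le\varepsilon^{1/2}/2$. The trial point $z$ satisfies $\|z-\hat x\|\le\varepsilon^3$, so

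$$\|z-x_*\|\le C(\rho^2+\varepsilon^3)\le C\varepsilon^{4/3}.\tag{24}$$

For each $i$, apply (10) with

$$s'=s_k-\operatorname{sign}(\hat G_i)\min\{a_i(\hat x,\hat G),\varepsilon^{1/2}/2\}\,e_i\in P_k.$$

This gives $|\hat G_i|\min\{a_i(\hat x,\hat G),1\}\le2\varepsilon^{11/2}$. Since $\hat G$ is bounded and $\|z-\hat x\|\le\varepsilon^3$, it follows that $\Gamma(z,\hat G)\le C\varepsilon^3$. Lemma 2.1(c) yields $\pi(z,\hat G)\le C\varepsilon^{3/2}$. Then (23) and Lemma 2.1(a) yield $\pi(z)\le C\varepsilon^{4/3}$.

Next, $\lambda(x_*)\ge0$ by Theorem 3.7(a) and Lemma 2.1(d). Also $\|S(z)-S(x_*)\|\le\|z-x_*\|^{1/2}$. Thus (24) gives $\lambda(z)\ge-C\varepsilon^{2/3}$.

The test in Step 1 has tolerance $\varepsilon^{5/4}$ and model errors $O(\varepsilon^{5/2})$. Since $4/3>5/4$ and $2/3>5/8$, both (7) and (8) hold for large $k$. Therefore $x_{k+1}=z$. By (24), this point again lies in the neighborhood of Lemma 4.1, and induction completes the proof. □

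**Corollary 4.3.** *Under the assumptions of Theorem 4.2, $\{x_k\}$ converges with R-order at least $5/4$. There is a problem-dependent number $N_0$ such that, as $\varepsilon\to0$, the inequality $\pi(x_k)\le\varepsilon$ is reached within $N_0+O(n^2\log\log(1/\varepsilon))$ evaluations.*

*Proof.* From some index on, each iteration consists of Step 1 alone, costs at most $6n^2$ evaluations, and raises $\varepsilon_k$ to the power $5/4$. Apply Theorem 4.2 and Lemma 3.6. □

The rate obtained here is an R-rate, whereas [16] states a Q-superlinear rate under its stronger hypotheses.

## 5. Conclusions

For objectives that are bounded below and have a bounded Lipschitz Hessian near the initial level set, the proposed algorithm reaches affine-scaled criticality in $O(n^2+n^{4/3}\varepsilon^{-3/2})$ strictly feasible evaluations. This matches the best order we know for unconstrained problems. The limit points are weakly second-order critical, with no convexity or nondegeneracy assumption.

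The analysis assumes exact function values and uses very small sampling radii. Its numerical constants have not been optimized, and no numerical experiments are reported. We do not claim a matching lower bound.
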